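\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Learning need not converge in three player Kuhn poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three player Kuhn poker is the standard example of a multiplayer game in which counterfactual regret minimisation (CFR) is observed to find a Nash equilibrium. We prove that this convergence can fail. The game, with its usual deck and stakes, contains an attracting cycle of twelve stages, each round of which lasts about 12\% longer than the one before. The cycle captures CFR from an open set of initial regrets, and Billingham's differential equation model of repeated play from an open set of initial frequencies. With positive probability, it also captures external sampling Monte Carlo CFR started from zero regrets. On a captured run the average strategy is eventually always exploitable by more than $1/2000$ of a bet per hand, and the mean profits do not converge.

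In contrast, in the one-third street game with pot size $2<P<5$, we prove that any play with vanishing regret at each decision earns the equilibrium profits.
\end{abstract}

\section{Introduction}
Strong poker programs are trained by self-play, usually with a form of counterfactual regret minimisation (CFR) \cite{ZJBP}. In a two player, zero sum game the average strategy produced by CFR approaches the set of Nash equilibria. With more players there is no general guarantee, although the method works well in practice. The six player program Pluribus, for example, was trained with a modification of linearly weighted, external sampling CFR \cite{BS2}.

Abou Risk and Szafron \cite{RS} introduced three player Kuhn poker to find out whether CFR computes equilibria of multiplayer poker. Numerically it did so to high accuracy, and a family of exact equilibria was later found in \cite{SGS}. CFR appeared to fail in three player Leduc poker \cite{RS}, but more recent experiments found approximate equilibria there too \cite{MW}. On the theoretical side, CFR eliminates iteratively dominated actions under mild conditions \cite{Gib}, and regret minimisation finds equilibria of zero sum polymatrix games \cite{CCDP}, and approximate equilibria of nearby games \cite{MW}. As far as we know, convergence has been neither proved nor disproved for any of the standard multiplayer poker games.

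Billingham \cite{B1,B2} asked the corresponding question about players who adjust their betting frequencies continuously. In simplified versions of three player Kuhn poker, he found numerically that the frequencies keep oscillating, but that profit accumulates at rates close to those of an equilibrium. If this were true in general, equilibrium analysis would predict what adaptive players win even though they never reach an equilibrium.

In this paper we show that both kinds of convergence can fail in the standard game. We describe the game in Section~\ref{sec_game}, and the dynamics and main theorems in Section~\ref{sec_dyn}. In Section~\ref{sec_cycle} (details in Appendix~\ref{ap_map}) we construct a cycle on which neither the average strategy nor the mean profits converge. Appendix~\ref{ap_stab} shows that it attracts open sets of initial conditions, and Appendix~\ref{ap_zero} that external sampling CFR reaches it from zero regrets with positive probability. In Section~\ref{sec_third} we prove that the profits do converge in the one-third street game of \cite{B1} when $2<P<5$.

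Cycles of geometrically increasing length go back to Shapley's example for fictitious play \cite{Sh}. Their links with time averages of replicator dynamics \cite{GH,HSV} and with regret matching \cite{VZ} are known, as is the use of a linear return map to test their stability \cite{KS}; see also \cite{BP}. We use these ideas. What is new is that ordinary Kuhn poker contains a stable cycle of this kind, and that a standard algorithm can reach it. The limit theorem of \cite{VZ} covers two player and polymatrix games, so we prove the perturbation result that we need directly.

\section{Full street, three player Kuhn poker}\label{sec_game}
Each player antes one unit, making a pot of $P=3$, and receives one card from the deck A $>$ K $>$ Q $>$ J. Players 1, 2 and 3 in turn may check, or open with a bet of one unit. Once someone opens, the other two, in cyclic order, call or fold. The best card that has not been folded wins. A call made after another call is an overcall. We list the cards of a deal in the order of the players.

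There are 48 decisions (information sets). A profile $\sigma$ gives the frequency $\sigma_I$ of betting or calling at each decision $I$. We write $E_i(\sigma)$ for the expected profit of Player $i$. The \emph{exploitability} of $\sigma$ is the most that any one player can gain by changing her strategy.

The \emph{advantage} $G_I(\sigma)$ is a sum over the six deals consistent with the player's card. Each term is the probability that the opponents' actions lead to $I$, multiplied by the player's expected gain from betting or calling there instead of checking or folding. Thus $24\,\partial E_i/\partial\sigma_I=\pi_IG_I$, where $\pi_I$ is the probability that her own earlier action, if any, leads to $I$.

We divide the decisions into four groups.
\begin{enumerate}
\item At 22 \emph{settled} decisions one action is at least as good as the other whatever happens. These actions are to call with A, to fold J, not to overcall with Q, and for Player 3 to open with A.
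\item The five remaining responses to a bet by Player 1 are \emph{frozen}. Their nominal frequencies are $2/3$ for Player 3's call with K after Player 2 folds, and zero for the other four.
\item Eight decisions are \emph{active}:
\begin{itemize}
\item[] \emph{Player 1}: calling with K after Player 3 bets, $c$, and after Player 2 bets and Player 3 folds, $d$.
\item[] \emph{Player 2}: opening with A, $a$; bluffing with J and Q, $b_J$ and $b_Q$; calling with K after Player 3 bets and Player 1 folds, $e$.
\item[] \emph{Player 3}: bluffing with J and Q, $f_J$ and $f_Q$.
\end{itemize}
\item The other thirteen decisions, listed in Table~\ref{tab_dorm}, are \emph{dormant}. They include all of Player 1's opening bets.
\end{enumerate}
This classification places no restriction on play. When the settled actions are taken and the dormant frequencies are zero, summing over the deals gives
\begin{equation}\label{eq_G}
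\begin{gathered}
G_a=2d-(2+c)(f_J+f_Q),\qquad G_{b_J}=G_{b_Q}=2-4d,\\
G_c=(1-b_Q)(4f_J-1)+(1-b_J)(4f_Q-1)-(1-a)(f_J+f_Q),\\
G_d=4(b_J+b_Q)-2a,\qquad G_e=4(f_J+f_Q)-2,\\
G_{f_J}=2a-4e+(1-b_Q)(2-4c),\qquad G_{f_Q}=2a-4e+(1-b_J)(2-4c).
\end{gathered}
\end{equation}
For example, the deals JKQ, KJQ, JAQ, KAQ, AJQ and AKQ contribute $3-4e$, $(1-b_J)(3-4c)$, $a-1$, $a-1$, $b_J-1$ and $-1$ to $G_{f_Q}$.

\section{Dynamic models of repeated play}\label{sec_dyn}
\subsection{An ordinary differential equation model}
Following \cite{B1,B2}, we fix the settled actions and let the other 26 frequencies satisfy
\begin{equation}\label{eq_ode}
\dot\sigma_I=k_I\sigma_I(1-\sigma_I)G_I(\sigma),
\end{equation}
with arbitrary constants $k_I>0$. As in \cite{B3}, we omit the factor $\pi_I$. The \emph{score} $S_I=k_I^{-1}\log\{\sigma_I/(1-\sigma_I)\}$ satisfies $\dot S_I=G_I$.

\subsection{Counterfactual regret minimisation}
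CFR keeps a pair of regrets $R=(R_1,R_0)$ at each of the 48 decisions. It plays $\sigma_I=R_1^+/(R_1^++R_0^+)$, where $y^+=\max(y,0)$, with $\sigma_I=1/2$ if the denominator vanishes. Iteration $n$ makes the update
\begin{equation}\label{eq_cfr}
R_1\leftarrow R_1+\alpha_n(1-\sigma_I)g_I,\qquad R_0\leftarrow R_0-\alpha_n\sigma_Ig_I.
\end{equation}
We allow unit weights, $\alpha_n=1$, or linear weights, $\alpha_n=n$ \cite{BS1}. The players may be updated simultaneously or in turn. The \emph{score} is $S_I=R_1-R_0$, which changes by $\alpha_ng_I$.

In \emph{exact} CFR, $g_I=G_I/24$. In \emph{chance sampling}, $g_I$ is the contribution to $G_I$ of one random deal. In \emph{external sampling} \cite{LWZB}, each player in turn makes a traversal. A fresh deal and the opponents' actions are sampled, and both actions are explored at each of her own decisions. Then $g_I$ is the difference between their values, or zero if $I$ is not visited.

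In every case $g_I$ is bounded and has conditional mean $G_I/24$. It vanishes if the opponents never play to $I$, and it never favours the inferior action at a settled decision. We also use a standard property of regret matching \cite{HM}.

\begin{lemma}\label{lem_rm}
Suppose that $R$ is zero or has a positive entry. Then (\ref{eq_cfr}) preserves this property and increases $|R^+|^2$ by at most $\alpha_n^2g_I^2$. Moreover, $\sigma_I=1$ if $S_I>|R^+|$, and $\sigma_I=0$ if $S_I<-|R^+|$.
\end{lemma}
\begin{proof}
The increment $r$ is orthogonal to $R^+$. Hence $|(R+r)^+|^2\le|R^++r|^2=|R^+|^2+|r|^2$, and $R^+\cdot(R+r)=|R^+|^2$, so that a positive entry survives. If $R=0$, the entries of $r$ sum to zero. Finally, $S_I>|R^+|$ implies $R_0<0$, and therefore $R_1>0$. The other case is symmetric.
\end{proof}

\subsection{Failure of convergence}
To treat the two models together, let iteration $n$ last for a time $\alpha_n/24$, during which $\sigma(t)$ is the profile at the start of that iteration. The \emph{average profile} has frequencies $\int\pi_I\sigma_I\,dt/\int\pi_I\,dt$, and is the usual output of CFR. The \emph{mean profit} $\bar E_i(t)$ is the time average of $E_i(\sigma)$. We say that a run \emph{fails} if, as $t\to\infty$,
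\begin{enumerate}
\item[(F1)] the exploitability of the average profile has lower limit greater than $1/2000$, and
\item[(F2)] $-1/48<\liminf\bar E_2<-0.019$ and $\limsup\bar E_2>-0.017$.
\end{enumerate}
For comparison, $E_2=-1/48$ throughout the equilibrium family of \cite{SGS}.

\begin{theorem}\label{th_open}
In three player Kuhn poker:
\begin{enumerate}
\item[(a)] Exact CFR, with unit or linear weights and with either order of updating, fails from a nonempty open set of initial regrets.
\item[(b)] For each $\delta>0$, chance sampling and external sampling CFR, with unit or linear weights, fail with probability at least $1-\delta$ from a nonempty open set of initial regrets.
\item[(c)] For any positive $k_I$, the solution of (\ref{eq_ode}) fails from a nonempty open set of initial frequencies in $(0,1)^{26}$.
\end{enumerate}
\end{theorem}

With external sampling, no special initial condition is needed.

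\begin{theorem}\label{th_zero}
In three player Kuhn poker, external sampling CFR with unit or linear weights, started from zero regrets, fails with positive probability.
\end{theorem}

\section{A twelve stage cycle}\label{sec_cycle}
When the scores are large, each frequency is essentially determined by the sign of its score. Put $b_J=b_Q=b$ and $f_J=f_Q=f$ in (\ref{eq_G}). This leads to the system
\begin{equation}\label{eq_sw}
\begin{aligned}
\dot Y_a&=2d-4f-2cf, & \dot Y_b&=2-4d, & \dot Y_c&=2(1-b)(4f-1)-2(1-a)f,\\
\dot Y_d&=8b-2a, & \dot Y_e&=8f-2, & \dot Y_f&=2a-4e+(1-b)(2-4c),
\end{aligned}
\end{equation}
in which each frequency is one when its score $Y$ is positive and zero when it is negative. We prove the following in Appendix~\ref{ap_map}.

\begin{proposition}\label{pr_cycle}
The polynomial
\begin{equation}\label{eq_chi}
72\zeta^5-135\zeta^4+31\zeta^3+15\zeta^2+85\zeta-72
\end{equation}
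has a root $\lambda\in(1.11924,1.11926)$, and its other four roots have modulus less than $1.11$. The system (\ref{eq_sw}) has a solution $Y^*(t)$, $t>0$, with $Y^*(\lambda t)=\lambda Y^*(t)$. Between the times $t_0\approx42.08$ and $\lambda t_0\approx47.10$ it passes through the stages in Table~\ref{tab_cycle}. Near $Y^*(t_0)$, one such round maps the hyperplane $Y_f=0$ to itself by a linear map $M$, whose eigenvalues are the roots of (\ref{eq_chi}).
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{rlrrrrrrr}
\toprule
Stage & Equal to one & $t-t_0$ & $Y_a$ & $Y_b$ & $Y_c$ & $Y_d$ & $Y_e$ & $Y_f$\\
\midrule
start & & 0 & $-2.94$ & $-0.50$ & $0.18$ & $-2.11$ & $4.70$ & $0$\\
1 & $c,e$ & 0.090 & $-2.94$ & $-0.32$ & $0$ & $-2.11$ & $4.52$ & $-0.54$\\
2 & $e$ & 0.252 & $-2.94$ & $0$ & $-0.32$ & $-2.11$ & $4.19$ & $-0.86$\\
3 & $b,e$ & 0.516 & $-2.94$ & $0.53$ & $-0.32$ & $0$ & $3.66$ & $-1.92$\\
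4 & $b,d,e$ & 0.780 & $-2.41$ & $0$ & $-0.32$ & $2.11$ & $3.14$ & $-2.97$\\
5 & $d,e$ & 1.985 & $0$ & $-2.41$ & $-2.73$ & $2.11$ & $0.73$ & $-5.38$\\
6 & $a,d,e$ & 2.348 & $0.73$ & $-3.14$ & $-3.46$ & $1.39$ & $0$ & $-5.38$\\
7 & $a,d$ & 3.040 & $2.11$ & $-4.52$ & $-4.85$ & $0$ & $-1.39$ & $-2.61$\\
8 & $a$ & 3.694 & $2.11$ & $-3.21$ & $-6.15$ & $-1.31$ & $-2.69$ & $0$\\
9 & $a,f$ & 4.142 & $0.32$ & $-2.32$ & $-3.46$ & $-2.20$ & $0$ & $1.79$\\
10 & $a,e,f$ & 4.221 & $0$ & $-2.16$ & $-2.99$ & $-2.36$ & $0.47$ & $1.79$\\
11 & $e,f$ & 4.968 & $-2.99$ & $-0.66$ & $0$ & $-2.36$ & $4.95$ & $0.30$\\
12 & $c,e,f$ & 5.018 & $-3.29$ & $-0.56$ & $0.20$ & $-2.36$ & $5.26$ & $0$\\
\bottomrule
\end{tabular}
\caption{One round of the cycle, with the time and scores at the end of each stage. The last row of scores is $\lambda$ times the first.}\label{tab_cycle}
\end{table}

To see why the oscillation grows, let
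\[H=Y_a^++2Y_b^++Y_c^++\tfrac12|Y_d|+\tfrac12|Y_e|+2Y_f^+-\tfrac12Y_f.\]
From (\ref{eq_sw}), $\dot H=b(1-4f)-2cf$. The first term arises because Player 2's bluffs remove weak hands from those that Player 3 faces, whereas Player 3's bluffs do not affect Player 2's incentive to bluff. On the cycle these two players bluff at different times, so $H$ increases whenever Player 2 bluffs.

\subsection{The dormant decisions}
Let $\sigma^*(t)$ be the profile that takes the settled actions, has the nominal frozen frequencies and zero dormant frequencies, and follows the cycle at the active decisions. We must check that no dormant action becomes attractive.

Let a bar denote the mean over $(0,t)$. A frequency that equals one for a time $D$ in the round shown has integral $D/(\lambda-1)$ over $(0,t_0)$. For $a,\dots,f$ these times are $2.236$, $0.528$, $0.140$, $2.524$, $3.223$ and $1.325$. Each mean takes its extreme values at the two switching times of that frequency, so for all $t>0$
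\begin{equation}\label{eq_means}
\begin{aligned}
0.42&<\bar a<0.46, & 0.104&<\bar b<0.116, & 0.02&<\bar c<0.04,\\
0.49&<\bar d<0.53, & 0.63&<\bar e<0.67, & 0.242&<\bar f<0.265.
\end{aligned}
\end{equation}
For an active decision we also have
\begin{equation}\label{eq_plus}
\int_0^t\sigma_I^*G_I(\sigma^*)\,ds=Y_I^*(t)^+\ge0.
\end{equation}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Situation & Action & Advantage at $\sigma^*$\\
\midrule
No bet yet & Player 1 opens with J, or with Q & $-2/3$\\
& Player 1 opens with K & $-4+6b+6f-cG_c-dG_d$\\
& Player 1 opens with A & $4/3-4b-4f$\\
& Player 2 opens with K & $-4+6f-eG_e$\\
& Player 3 opens with K & $-4+2a+2b$\\
\midrule
Player 2 has bet & Player 3 calls with K & $6b-2a$\\
& Player 3 calls with Q & $3b-2a$\\
& Player 1 calls with Q after a fold & $4b-2a$\\
& Player 1 overcalls with K & $-2b$\\
\midrule
Player 3 has bet & Player 1 calls with Q & $-2+b+(3+a)f$\\
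& Player 2 calls with Q after a fold & $-2+c+4f(1-c)$\\
& Player 2 overcalls with K & $-2f$\\
\bottomrule
\end{tabular}
\caption{The thirteen dormant decisions. We have used the fact that $bf=0$ on the cycle.}\label{tab_dorm}
\end{table}

Define the dormant scores by $Y_I^*(t)=\int_0^tG_I(\sigma^*)\,ds$. Using (\ref{eq_means}) and (\ref{eq_plus}) in Table~\ref{tab_dorm}, and bounding $(3+a)f$ and $4f(1-c)$ by $4f$, we find that
\begin{equation}\label{eq_dorm}
Y_I^*(t)<-t/20\quad\mbox{for every dormant $I$ and all $t>0$.}
\end{equation}
The closest case is Player 1's bet with A, for which $4/3-4(0.104+0.242)<-1/20$.

\subsection{Exploitability and profit}
We say that a run is \emph{captured} if it eventually takes the settled actions and, for some $\ell>0$,
\[\int^t|\sigma_I(s)-\sigma_I^*(s/\ell)|\,ds=o(t)\quad\mbox{for every active or dormant $I$.}\]
This property is unaffected by a finite initial segment or by a shift of the origin of time.

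\begin{proposition}\label{pr_fail}
Every captured run fails.
\end{proposition}
\begin{proof}
The mean of $\pi_I$ tends to one at each active decision, and is eventually bounded away from zero at every decision. Except at the frozen decisions, the average profile is therefore within $o(1)$ of that of $\sigma^*$ at time $t/\ell$. The same holds for the mean profits. The frozen frequencies play no part below, because Player 1 never opens in $\sigma^*$. By self-similarity it is enough to consider $\sigma^*$ for $t_0\le t\le\lambda t_0<47.2$.

Since $G_b$, $G_d$ and $G_e$ are affine, their values at the average profile are $Y_b^*/t$, $Y_d^*/t$ and $Y_e^*/t$. By Table~\ref{tab_cycle} and (\ref{eq_means}), one of the following always applies.
\begin{itemize}
\item In stages 3 and 4, $Y_e^*>3.1$. Player 2 gains at least $0.33\times3.1/(24t)$ by using $e=1$.
\item In stages 7 and 8, $Y_b^*<-3.1$. Player 2 gains at least $2\times0.104\times3.1/(24t)$ by never bluffing.
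\item In the other stages, $|Y_d^*|>1.29$. Player 1 gains at least $0.47\times1.29/(24t)$ by using $d=0$ or $d=1$.
\end{itemize}
Each gain exceeds $0.00053$, which proves (F1).

On the cycle, $24E_2=-2f+2cf+aG_a+2bG_b+eG_e$. Indeed, when $a=b=e=0$, Player 3's bluffs earn Player 2 an extra $4f+2cf$ with A and cost her $6f$ with K, relative to a showdown. Let
\[W(t)=\int_0^t2cf\,ds=-Y_a^*-\tfrac12(Y_b^*+Y_e^*).\]
Using $-2f=-1/2-G_e/4$ and (\ref{eq_plus}),
\[24\bar E_2=-\frac12+\frac1t\left\{W+(Y_a^*)^++2(Y_b^*)^++(Y_e^*)^+-\frac14Y_e^*\right\}.\]
The expression in braces is at least $W(t_0)>0.84$. Also, $\bar E_2\approx-0.0165$ at $t_0$, and $\bar E_2\approx-0.0195$ at the end of stage 5. This proves (F2).
\end{proof}

Theorems~\ref{th_open} and~\ref{th_zero} follow once we show that the runs in question are captured, which we do in Appendices~\ref{ap_stab} and~\ref{ap_zero}.

\section{The one-third street game}\label{sec_third}
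The cycle uses opening bets by two different players. We now return to the one-third street game of \cite{B1}, in which only Player 3 may open and the pot is $P$. As in that paper, the settled actions are fixed and Player 3 checks K. Seven frequencies remain: $f_J$, $f_Q$, $c$ and $e$, the corresponding calls with Q, $c_Q$ and $e_Q$, and Player 2's overcall with K, $o$. Put
\[F=f_J+f_Q,\qquad N=P+1,\qquad F^*=2/N,\qquad e^*=(2P-4)/N.\]
For $2<P<5$, it is shown in \cite{B1} that the equilibria are given by $F=F^*$, $e=e^*$ and $c=c_Q=e_Q=o=0$. Their profits are $E_1=E_2=-E_3/2=-(P-2)/(12N)$.

Write $\langle\cdot\rangle$ for a time average. A run has \emph{vanishing regret} if $\limsup\langle(p-\sigma_I)G_I(\sigma)\rangle\le0$ for each of the seven decisions and each $p\in[0,1]$.

\begin{theorem}\label{th_third}
Let $2<P<5$. On any run of the one-third street game with vanishing regret, the mean profits and the means of $F$, $e$, $c$, $c_Q$ and $e_Q$ converge to their equilibrium values. For (\ref{eq_ode}) from any interior point, and for exact CFR with simultaneous updates from zero regrets, the average profile converges to the set of equilibria.
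\end{theorem}
\begin{proof}
The expectations in \cite[Appendix A]{B1} give
\begin{gather*}
G_{f_Q}=N(e^*-c-e),\qquad G_{f_J}=G_{f_Q}-N\{c_Q(1-e)+e_Q(1-c)\},\\
G_c=PF-2,\qquad G_{c_Q}=f_J\{P-(P+2)o\}-2,\qquad G_{e_Q}=Nf_J(1-c)-2+c,\\
G_e=N(F-F^*)+c_Q(1-Nf_J),\qquad G_o=-F+c_Q\{(P+2)f_J-1\}.
\end{gather*}
With $\theta=1-e^*>0$, expansion gives the identity
\begin{multline*}
-f_JG_{f_J}+(F^*-f_Q)G_{f_Q}-cG_c-\theta c_QG_{c_Q}+(e^*-e)G_e-e_QG_{e_Q}\\
=Fc+(2-c)e_Q+c_Q\left[1-e+\theta\{1+f_J+(P+2)f_Jo\}\right].
\end{multline*}
This is a weighted Minty condition, of the kind used for two player games in \cite{ZAS}. The mean of the left hand side has nonpositive upper limit, and each term on the right is nonnegative. Hence $\langle Fc\rangle$, $\langle e_Q\rangle$ and $\langle c_Q\rangle$ tend to zero. Taking $p=0$ at the decisions $c$ and $o$ then gives $\langle c\rangle\to0$ and $\langle oF\rangle\to0$.

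The remaining regret conditions now show that, for all $p,q\in[0,1]$,
\[\limsup\langle(p-F)(e^*-e)\rangle\le0,\qquad\limsup\langle(q-e)(F-F^*)\rangle\le0.\]
These two means add up to $(p-F^*)\langle e^*-e\rangle+(q-e^*)\langle F-F^*\rangle$. Since $F^*$ and $e^*$ lie in $(0,1)$, it follows that $\langle F\rangle\to F^*$ and $\langle e\rangle\to e^*$. Taking $p=F^*$ and $q=e^*$ gives $\langle(F-F^*)(e-e^*)\rangle\to0$. Apart from terms whose means tend to zero,
\[24E_1=(2-P)F,\qquad24E_2=(2-P)F+Ne(F-F^*),\]
so the profits converge as claimed.

CFR has vanishing regret by Lemma~\ref{lem_rm}. So does (\ref{eq_ode}), because $k_I(p-\sigma_I)G_I$ is the derivative of $p\log\sigma_I+(1-p)\log(1-\sigma_I)$, which is bounded above. In both cases the score of $o$ is asymptotic to $-F^*t$, and so $o\to0$.
\end{proof}

\section{Conclusions}
We have shown that the observed success of CFR in three player Kuhn poker is not guaranteed by the game. The game contains a stable cycle, which attracts CFR and the differential equation model from open sets of initial conditions, and which external sampling CFR reaches from zero regrets with positive probability. On this cycle the average strategy stays exploitable and the mean profits have no limit. Adaptive play with vanishing regret does earn the equilibrium profits in the one-third street game with $2<P<5$, so that property is lost in passing to the full street.

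These results are consistent with the published experiments. Our proof gives only an extremely small probability in Theorem~\ref{th_zero}, and we do not know its true value. We have not determined the behaviour of the single run of exact CFR that starts from zero regrets. The argument also does not apply to CFR$^+$, which discards negative regrets.

\appendix
\section{The return map: Proof of Proposition~\ref{pr_cycle}}\label{ap_map}
Start (\ref{eq_sw}) from $(Y_a,\dots,Y_f)=(-\rho,-2u,2z,-2m,2v,0)$, and suppose for now that the stages occur in the order of Table~\ref{tab_cycle}. Put
\[x=u+\frac m4+\frac\rho2,\qquad s=\frac x2+v+\frac m4+z,\qquad\tau=\frac{10s-4v-6z-3m}{18}.\]
Integrating the piecewise constant derivatives shows that the twelve stages end after times
\begin{equation}\label{eq_times}
\begin{gathered}
z,\quad u,\quad u+\frac m4,\quad u+\frac m2,\quad x,\quad v,\quad x+m,\quad s,\\
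s+\frac{s-v}3,\quad s+\frac m2,\quad s+\frac{s-z-m}2,\quad s+\tau.
\end{gathered}
\end{equation}
In particular, $s$ and $\tau$ are determined by the two zeros of $Y_f$, where
\[2s+2(s-x)-m-4v-4z=0,\qquad 2\tau+m-4\left(\tau-\frac{s-v}3\right)-4\left(\tau-\frac{s-z-m}2\right)=0.\]
At the end of the round the parameters have become
\begin{gather*}
\tilde v=v-s+3\tau,\qquad\tilde m=s-x-m/2,\qquad\tilde z=2\tau-s+z+m,\\
\tilde\rho=4\tau-2m+\tilde z,\qquad\tilde u=u+\rho+2m-s-\tau.
\end{gather*}
In the coordinates $X=(x,v,m,z,w)$, where $w=u+\rho-v$, this is $\tilde X=MX$ with
\[M=\frac1{144}\begin{pmatrix}
-46&60&145&-44&144\\
48&144&-48&-48&0\\
-72&144&-36&144&0\\
8&-48&100&64&0\\
8&-48&100&64&144
\end{pmatrix}.\]
The polynomial (\ref{eq_chi}) is $72\det(\zeta I-M)$. At $\zeta=1+\mu$ it equals
\[72\mu^5+225\mu^4+211\mu^3+18\mu^2+28\mu-4.\]
This is increasing for $\mu>0$, and changes sign between $0.11924$ and $0.11926$. Let $\mu$ be its positive root and $\lambda=1+\mu$. An eigenvector $\xi$ is given by
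\[v=3\mu^2+\frac{27}4\mu+\frac32,\quad m=1+\mu-\frac92\mu^2,\quad z=\frac{1-7\mu+\mu^2}2,\quad x=3\mu v+m+z,\quad w=\frac{\lambda z}\mu.\]
To within $0.001$, $\xi=(1.985,2.348,1.055,0.090,0.842)$, and hence $u\approx0.252$ and $\rho\approx2.938$.

Substitution into (\ref{eq_times}) and (\ref{eq_sw}) gives Table~\ref{tab_cycle}, with errors below $0.002$ in the times and $0.01$ in the scores. The zeros are exact. The times increase strictly, and in each stage the signs of the scores agree with the frequencies that we assumed. The assumed order is therefore correct for $\xi$, and for all nearby starting points.

Put $t_0=(s+\tau)/\mu$. A round that starts from $\xi$ at time $t_0$ ends at $\lambda\xi$ at time $\lambda t_0$. Scaling it by all integer powers of $\lambda$ gives $Y^*$.

It remains to bound the other eigenvalues. They are the roots of $q(\zeta)=\det(\zeta I-M)/(\zeta-\lambda)$. With an error of at most $2\times10^{-5}$ in each coefficient,
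\[q(\zeta)=\zeta^4-0.75575\zeta^3-0.41532\zeta^2-0.25651\zeta+0.89346.\]
We compare this with
\begin{align*}
h(\zeta)&=(\zeta^2-1.95\zeta+1.105)(\zeta^2+1.194\zeta+0.808)\\
&=\zeta^4-0.756\zeta^3-0.4153\zeta^2-0.25623\zeta+0.89284.
\end{align*}
On the circle $|\zeta|=1.11$ we have $|q-h|<0.002$. The two conjugate pairs of roots of $h$ have moduli less than $1.052$ and $0.9$, and imaginary parts greater in size than $0.39$ and $0.67$. One root of each pair lies in the half plane opposite to $\zeta$, so on the circle
\[|h|>0.058\times0.39\times0.21\times0.67>0.003.\]
By Rouch\'e's theorem, all four roots of $q$ lie inside the circle.\qed

\section{Stability of the cycle: Proof of Theorem~\ref{th_open}}\label{ap_stab}
\subsection{A perturbation lemma}
An \emph{$\epsilon$-run} consists of three measurable paths of profiles $\sigma^1(t)$, $\sigma^2(t)$, $\sigma^3(t)$ for $t\ge t_0$, and scores
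\[Y_I(t)=Y_I^*(t_0)+\int_{t_0}^tG_I(\sigma^i(s))\,ds\]
for each active or dormant decision $I$ of Player $i$. We use three paths to allow for updates made in turn. Each $\sigma^i(t)$ must satisfy the following conditions.
\begin{enumerate}
\item[(i)] It takes the settled actions.
\item[(ii)] An active or dormant frequency is zero if $Y_I(t)<-\epsilon t^{4/5}$. An active frequency is one if $Y_I(t)>\epsilon t^{4/5}$.
\item[(iii)] The frozen frequencies are within $\epsilon$ of their nominal values, provided that every dormant score has satisfied $Y_I(s)<-\epsilon s^{4/5}$ for $t_0\le s\le t$.
\end{enumerate}

\begin{lemma}\label{lem_stab}
There is an $\epsilon>0$ such that, in every $\epsilon$-run, each $\sigma^i$ is captured.
\end{lemma}
\begin{proof}
Take $\epsilon<1/40$, and let $t^\dagger\le\infty$ be the first time at which a dormant score equals $-t/40$. Before $t^\dagger$ the dormant frequencies vanish and (\ref{eq_G}) applies. In particular, $Y_{b_J}=Y_{b_Q}$, and the difference $\Delta=Y_{f_Q}-Y_{f_J}$ satisfies $|\dot\Delta|\le2|b_J-b_Q|$. All of the estimates below are made before $t^\dagger$, and apply equally to a round that is cut short by $t^\dagger$.

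Put $\eta_k=\epsilon\lambda^{4k/5}$ and $C_1=100/(\lambda^{4/5}-1)$. Implied constants will not depend on $k$ or $\epsilon$. We show by induction that round $k$ starts at a time $T_k$ with $Y_{f_J}=0$ and with coordinates $X_k$, defined as in Appendix~\ref{ap_map}, such that
\begin{equation}\label{eq_ind}
|X_k-\lambda^k\xi|+|T_k-\lambda^kt_0|\le\gamma\lambda^k,\qquad|\Delta(T_k)|\le C_1\eta_k.
\end{equation}
Here $\gamma$ is a small constant and $\epsilon$ is much smaller than $\gamma$. The case $k=0$ is immediate.

While $|\Delta|\le(C_1+100)\eta_k$, condition (ii) shows that the eight active frequencies follow the signs of the six scores $Y_a$, $Y_{b_J}$, $Y_c$, $Y_d$, $Y_e$ and $Y_{f_J}$, except when the relevant score is in a band of width $O(\eta_k)$ about zero. We use two properties of the cycle.
\begin{itemize}
\item At the end of each stage exactly one of the six scores vanishes.
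\item Its derivative there is nonzero and, by (\ref{eq_G}), does not depend on the frequency or pair of frequencies that it controls.
\end{itemize}
Suppose that a score enters its band near the end of a stage. The other five are then at a distance of order $\lambda^k$ from zero, so their frequencies are fixed. The score therefore crosses its band at constant speed in a time $O(\eta_k)$, whatever values its own frequencies take. Between crossings the scores move exactly as in (\ref{eq_sw}). Applying this to the twelve stages in turn shows that they occur in the order of Table~\ref{tab_cycle}, and that each adds an error of $O(\eta_k)$.

The frequencies $b_J$ and $b_Q$ can differ only during the two crossings of $|Y_{b_J}|\le\epsilon t^{4/5}$. These take place at speed 2 and at times $t<50\lambda^k$. Hence $\Delta$ changes by at most $4\times50^{4/5}\eta_k<100\eta_k$ during the round. This justifies the bound on $\Delta$ used above, and gives $|\Delta(T_{k+1})|\le C_1\eta_{k+1}$.

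The switching times, measured from $T_k$, are thus given to within $O(\eta_k)$ by the linear functions (\ref{eq_times}) of $X_k$, and
\[X_{k+1}=MX_k+r_k,\qquad r_k=O(\eta_k).\]
By Proposition~\ref{pr_cycle}, $\lambda^{-n}M^n$ converges to a projection onto the line through $\xi$, and in particular is bounded. Therefore
\begin{equation}\label{eq_sum}
\lambda^{-k-1}X_{k+1}=\xi+\sum_{j=0}^k(\lambda^{-1}M)^{k-j}\lambda^{-j-1}r_j=\xi+O(\epsilon).
\end{equation}
Summing the lengths of the rounds gives $\lambda^{-k-1}T_{k+1}=t_0+O(\epsilon)$. This proves (\ref{eq_ind}) for $k+1$.

It follows that the active frequencies of each $\sigma^i$ agree with those of $\sigma^*$ outside a subset of $[t_0,t]$ of measure $O(\epsilon t)$. Together with (iii), this gives $Y_I(t)=Y_I^*(t)+O(\epsilon t)$ at each dormant decision. By (\ref{eq_dorm}), $t^\dagger=\infty$ if $\epsilon$ is small enough.

Finally, $\sum\lambda^{-j}|r_j|$ converges, so (\ref{eq_sum}) shows that $\lambda^{-k}X_k\to\ell\xi$ with $\ell=1+O(\epsilon)$. Each switching time in round $k$ is then $\ell$ times the corresponding switching time of $\sigma^*$, up to $o(\lambda^k)$. Hence each $\sigma^i$ is captured.
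\end{proof}

We fix this value of $\epsilon$ from now on.

\subsection{Counterfactual regret minimisation}
Let $C$ be a constant and let $L$ be large. Start the clock at $t=Lt_0$, and suppose that $1\le\alpha_n\le C\sqrt t$ during iteration $n$. Suppose also that the initial regrets satisfy the following conditions.
\begin{enumerate}
\item[(C1)] Each pair is zero or has a positive entry, and $|R^+|\le CL^{3/4}$.
\item[(C2)] The settled actions are taken, and the frozen frequencies are within $\epsilon$ of their nominal values.
\item[(C3)] $|S_I-LY_I^*(t_0)|\le CL^{3/4}$ at active decisions, and $S_I\le LY_I^*(t_0)$ at dormant decisions.
\end{enumerate}

\begin{lemma}\label{lem_cfr}
For fixed $C$ and large enough $L$, exact CFR is captured. Chance sampling and external sampling CFR are captured with probability tending to one as $L\to\infty$, uniformly over such initial regrets.
\end{lemma}
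\begin{proof}
Let $\sigma^i(t)$ be the profile used to update Player $i$ in the current iteration, and put $Y_I(t)=LY_I^*(t_0)+\int_{Lt_0}^tG_I(\sigma^i)\,ds$. Up to time $t$ we have $\sum\alpha_n^2=O(t^{3/2})$, so $|R^+|=O(t^{3/4})$ by Lemma~\ref{lem_rm}.

The sampling error $\sum\alpha_n(g_I-G_I/24)$ is a martingale, and is zero for exact CFR. By the Azuma--Hoeffding inequality, its size exceeds $t^{4/5}$ at time $t$ with probability at most $2\exp(-\beta t^{1/10})$, for some constant $\beta>0$. The sum of these probabilities over all decisions and iterations tends to zero as $L\to\infty$.

Outside this exceptional event, $|S_I-Y_I|\le t^{4/5}+O(t^{3/4})$ at active decisions, and $S_I\le Y_I+t^{4/5}+O(t^{3/4})$ at dormant ones. Lemma~\ref{lem_rm} then gives (ii) with the threshold $2t^{4/5}$. Dividing both time and scores by $L$ changes this to $2L^{-1/5}t^{4/5}$, which is less than $\epsilon t^{4/5}$.

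At a settled decision the positive regret stays constant and the other regret cannot increase, which gives (i). The frozen regrets do not change while Player 1 never opens, which gives (iii). The rescaled run is therefore an $\epsilon$-run, and Lemma~\ref{lem_stab} applies.
\end{proof}

Conditions (C1) to (C3) hold on a nonempty open set. For example, take the regrets $(2,1)$ at the frozen decision with nominal value $2/3$, and $\pm(1,-1)$ at the other frozen and settled decisions. At the remaining decisions let the larger regret be one, with score $LY_I^*(t_0)$ if $I$ is active and $LY_I^*(t_0)-1$ if it is dormant. All nearby regrets also satisfy the conditions. With Proposition~\ref{pr_fail}, this proves parts (a) and (b) of Theorem~\ref{th_open}.

\subsection{The differential equation}
Start (\ref{eq_ode}) at time $Lt_0$, with $|S_I-LY_I^*(t_0)|<1$ at the active and dormant decisions, and with the frozen frequencies in $(0,1)$ and within $\epsilon/2$ of their nominal values. Obtain $\hat\sigma$ from $\sigma$ by rounding an active or dormant frequency to zero or one whenever $|S_I|>t^{3/4}$. With $k=\min k_I$, the rounding error is at most $\exp(-kt^{3/4})$, whose integral over $[Lt_0,\infty)$ tends to zero as $L\to\infty$.

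Put $Y_I(t)=LY_I^*(t_0)+\int_{Lt_0}^tG_I(\hat\sigma)\,ds$. For large $L$ we have $|S_I-Y_I|<2$, so $\hat\sigma$ satisfies (ii) with the threshold $2t^{4/5}$. While the dormant scores $Y_I$ stay below $-2t^{4/5}$, Player 1's opening frequencies are at most $\exp(-kt^{3/4})$. The frozen advantages are then $O(\exp(-kt^{3/4}))$, and the frozen frequencies move by less than $\epsilon/2$. After rescaling by $L$, $\hat\sigma$ gives an $\epsilon$-run. Hence $\hat\sigma$, and therefore $\sigma$, is captured. This proves part (c).\qed

\section{Starting from zero regrets: Proof of Theorem~\ref{th_zero}}\label{ap_zero}
We construct a finite sequence of traversals that leads to regrets satisfying (C1) to (C3). We may prescribe the deal in each traversal, along with any actions of the opponents that currently have positive probability. Any such finite sequence occurs with positive probability. We use three observations.
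\begin{itemize}
\item At a decision with zero regrets, the first nonzero $g_I$ makes the frequency one if it is positive and zero if it is negative. Further updates of the same sign preserve this.
\item Repeating the same nonzero $g_I$ eventually has this effect from any state, by Lemma~\ref{lem_rm}.
\item A player can \emph{pass}. If she holds A and both opponents check and fold, her regrets do not change. We use the deals AQJ, QAJ and JQA for Players 1, 2 and 3. The checks and folds that these need have positive probability throughout the construction.
\end{itemize}
In each iteration one player makes a prescribed traversal and the other two pass.

\paragraph{Step 1: Responses to Player 1.} Visit each of the twelve responses to a bet by Player 1. Take the overcalls first, then the calls after a fold, and then the immediate calls, so that the actions needed to reach each decision still have probability $1/2$. If the responder holds A, then $g_I>0$. Otherwise give A to the bettor, so that $g_I=-1$.

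The one exception is Player 3's call with K after a fold. Visit it once against a bluff, with $g_I=4$, and then three times against A. With unit weights its regrets become $(2,-2)$, $(2,-1)$, $(2,0)$ and $(2,1)$, so the frequency is $2/3$. With linear weights, first pass until four consecutive weights are so nearly equal that the resulting frequency is within $\epsilon$ of $2/3$. The frozen decisions are not updated again.

\paragraph{Step 2: The other responses.} Treat the responses to Player 2, and then those to Player 3, by the general rule of Step 1, leaving out $c$, $d$ and $e$.

A traversal by Player 1 or 2 also updates her opening decision. If she does not hold A, a bet is called by A and loses one unit. A check loses only half a unit, since her response still has frequency $1/2$. Their opening frequencies with J, Q and K therefore become zero, and all of the checks that we need remain possible.

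Finally, let Player 3 traverse KQA with Player 1 calling, which makes her open with A. Condition (C2) now holds. The regrets of $c$, $d$, $e$, $f_J$ and $f_Q$ are still zero.

\paragraph{Step 3: Four opening decisions.} Repeat each of the following, in order, until the stated frequency is reached.
\begin{itemize}
\item Player 1 traverses AKJ and Player 3 bluffs ($g_I=-1$), until Player 1 never opens with A.
\item Player 3 traverses AQK ($g_I=-1$), until she never opens with K.
\item Player 2 traverses KAJ, where Player 1 calls a bet and Player 3 does not bluff ($g_I=1$), until $a=1$.
\item Player 2 traverses QJK ($g_I=3$), until $b_J=1$.
\end{itemize}
All of the dormant frequencies are now zero. Steps 1 to 3 do not depend on $L$. From now on, except in a pass, we prescribe that Player 3 bluffs with J and Player 2 checks Q whenever they make these choices as opponents.

\paragraph{Step 4: The dormant scores.} Each traversal in the following table has $g_I=-1$ at the dormant decisions listed, and changes no other dormant score.
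\begin{center}\small
\begin{tabular}{ccl|ccl}
\toprule
Player & Deal & Dormant decisions & Player & Deal & Dormant decisions\\
\midrule
1 & JAQ & open & 2 & AKJ & open; overcall\\
1 & QAJ & open; call Player 2 & 2 & JQA & call Player 3\\
1 & QKA & open; call Player 3 & 3 & AQK & open\\
1 & KJA & open; overcall & 3 & JAQ & call Player 2\\
1 & AKJ & open & 3 & JAK & call Player 2\\
\bottomrule
\end{tabular}
\end{center}
All thirteen dormant decisions appear. Repeat these traversals until every dormant score is below $-KL$, where $K$ is a constant to be chosen.

Only Player 2's traversal of JQA changes an active score, namely that of $b_Q$, where $g_I=-1$. Whenever $b_Q=0$, replace this traversal by JQK, which has $g_I=3$ at $b_Q$ and changes nothing else. The regret $R_0$ at $b_Q$ then never decreases, so $b_Q<1$ throughout. After a bounded number of replacements, $R_1>-\alpha_n$ always holds, and no two consecutive traversals of this kind are replaced.

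Step 4 therefore uses a total weight of $O(L)$, and each weight is $O(\sqrt L)$. By Lemma~\ref{lem_rm}, all of the active scores are $O(L^{3/4})$ at its end.

\paragraph{Step 5: The active scores.} Use the following traversals in order. Repeat each one until its score first passes $LY_I^*(t_0)$, which by Table~\ref{tab_cycle} has the same sign as $g_I$.
\begin{center}\small
\begin{tabular}{lcccccc}
\toprule
Decision & $d$ & $c$ & $e$ & $a$ & $b_J$ & $b_Q$\\
\midrule
Player & 1 & 1 & 2 & 2 & 2 & 2\\
Deal & KAJ & KQJ & QKJ & QAJ & AJK & AQK\\
$g_I$ & $-1$ & $4$ & $4$ & $-1$ & $-1$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
Each traversal changes just one active score. The scores of $f_J$ and $f_Q$ remain zero, which is their target.

For large $L$ this step uses a total weight of at most $C_2L$, where $C_2$ does not depend on $K$. Since $|g_I|\le6$, no dormant score rises by more than $6C_2L$. Choose $K>6C_2+\max_I|Y_I^*(t_0)|$. The dormant scores then stay below $LY_I^*(t_0)$, and by Lemma~\ref{lem_rm} their frequencies stay zero, as the table assumes.

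The whole construction has total weight $O(L)$ and largest weight $O(\sqrt L)$. Conditions (C1) to (C3) therefore hold with a constant $C$ that does not depend on $L$. If we now set the clock to $Lt_0$, the subsequent weights satisfy $\alpha_n=O(\sqrt t)$. For large $L$, Lemma~\ref{lem_cfr} shows that the run is then captured with conditional probability at least $1/2$, and by Proposition~\ref{pr_fail} a captured run fails.\qed

\end{document}
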